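# HOW MANY CONVOLUTIONS DOES UNIVERSAL COMPRESSIVE SENSING NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many convolutions are needed to match a Gaussian matrix in every sparsity basis. A signal of length $n$ passes through $L$ filters, and $m$ samples of the outputs are kept. We take the sparsity to be $S\le n^{1-\eta}$ for a fixed $\eta>0$, and use the standard energy normalization. We show that universal stable recovery from $m=O(S\log n)$ point samples is possible if and only if $L$ is at least of order $\log n$. The necessity holds for every distribution of filters and sample locations, and for every decoder. For $L\ge2$ independent random pulses and $S\ge\log n$, the number of randomly placed samples needed is of order $S\log n\,(1+L^{-1}\log n)$, up to a factor logarithmic in the last term. The restricted isometry property is far more expensive: to hold universally with $O(S\log n)$ point samples, it needs on the order of $S\log n$ filters. Our bound for independent pulses also covers random demodulation, and it disproves the $S^2\log n$ restricted isometry estimate stated by Romberg for that architecture.

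## 1. Introduction

In compressive sensing, a signal $x=\Psi\alpha\in\mathbb R^n$ is recovered from $m\ll n$ measurements $y=\Phi x+e$. Here $\Psi$ is an orthonormal basis, $\alpha$ is nearly sparse, and $\|e\|_2\le E$. We call $A=\Phi\Psi$ *$(S,B)$-stable* if some decoder, given $A$, $y$ and $E$, always returns an $\alpha^\star$ with
$$\|\alpha^\star-\alpha\|_2\le B\left(m^{-1/2}E+S^{-1/2}\|\alpha-\alpha_S\|_1\right),\tag{1.1}$$
where $\alpha_S$ keeps the $S$ largest entries of $\alpha$. The usual decoder is
$$\min_{\alpha'}\|\alpha'\|_1\quad\text{subject to}\quad\|A\alpha'-y\|_2\le E.\tag{1.2}$$
A random $\Phi$ is *universally* $(S,B)$-stable if, for each fixed $\Psi$, the matrix $\Phi\Psi$ is $(S,B)$-stable with probability at least $3/4$.

A Gaussian matrix is universally stable with on the order of $S\log(en/S)$ rows, which is optimal [11]. Romberg [22] showed that a much simpler device is also universal: convolve with one random pulse, then subsample. His stability guarantees carry extra logarithms. We ask whether a sharper analysis, a better pulse, or a few more pulses could remove them.

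It takes on the order of $\log n$ pulses. The rest of this section describes the model and states the results. Section 2 interprets them for imaging, Section 3 contains the proofs, and the appendix lists the standard inequalities we use.

### 1.1. Filter banks

Time and frequency are indexed by $\mathbb Z_n$. Put $\mathrm e(z)=e^{2\pi iz}$ and $\hat x(\omega)=n^{-1/2}\sum_tx(t)\mathrm e(-\omega t/n)$. The filter with response $\sigma$, where $\sigma(-\omega)=\overline{\sigma(\omega)}$, is
$$(Hx)(t)=\sum_\omega\sigma(\omega)\hat x(\omega)\,\mathrm e(\omega t/n).$$
It is *all-pass* if $|\sigma|\equiv1$, in which case $H^*H=nI$. For the *random pulse* of [22], the values $\sigma(\omega)$, $0\le\omega\le n/2$, are independent and uniform on the unit circle, except that they are random signs at $0$ and $n/2$.

A bank consists of filters $H_1,\dots,H_L$. Our bounds depend on its size through
$$\kappa=1+\frac{\log n}{L}.$$

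### 1.2. Subsampling

Each measurement reads one output through a window:
$$(\Phi x)_i=\langle w_i,H_{l(i)}x\rangle,\qquad i=1,\dots,m,$$
where $w_i$ is a real unit vector supported on $\{t_i,\dots,t_i+D\}$. We call $\Phi$ a *sampled bank*, and the list of pairs $(l(i),w_i)$ its *sampler*.

The case $D=0$ is *point sampling*. In *random demodulation* [22, 25], each output is cut into $m/L$ equal blocks and each window has random signs on one block, so $D<nL/m$.

The scale of $\Phi$ matters in (1.1). We call $\Phi$ *normalized* if $\|\Phi\|_F^2\le mn$. All-pass banks are always normalized.

### 1.3. Main Results

In Theorems 1.1, 1.2 and 1.4, we fix $\eta\in(0,1)$ and $B\ge1$, and assume that $1\le S\le n^{1-\eta}$ and that $n$ is large. The constant $c>0$ and the threshold for $n$ depend only on the fixed parameters.

The first result applies to any design. The filters and the sampler may have an arbitrary joint distribution.

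**THEOREM 1.1.** *Fix $0<\theta<\log_2e-1=0.4426\ldots$. Let $\Phi$ be a random normalized sampled bank with $L$ filters and $m$ rows, satisfying*
$$D\cdot\max_{l,\omega}|\sigma_l(\omega)|\le n^{1-\eta}.\tag{1.3}$$
*If $\Phi$ is universally $(S,B)$-stable, then*
$$m\ge c\,\kappa^\theta S\log n.$$

Condition (1.3) is automatic for point sampling. Some such condition is necessary, since windows of full length can realize a dense random matrix.

For independent pulses the exponent improves to $1$, and the bad basis is explicit.

**THEOREM 1.2.** *For each $L\ge1$ there is a basis $\Psi$, depending only on $n,L,\eta,B$, with the following property. Let the filters be $L$ independent random pulses, and let the sampler be independent of them with $D\le nL/m$. If*
$$m<c\,\kappa S\log n,$$
*then $\Phi\Psi$ is $(S,B)$-stable with probability at most $1/5$.*

Both architectures of [22] therefore need $m\ge cS\log^2n$ for universal stability. No other all-pass filter does better. Indeed, let $H$ be any random all-pass filter, followed by any sampler with $D\le n/m$, and let $\sqrt nU$ be an independent random pulse. Given $H$ and the sampler, $HU$ is a random pulse. So Theorem 1.2 holds for some realization of the basis $U\Psi$.

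The next result shows that Theorem 1.2 is nearly sharp.

**THEOREM 1.3.** *Take $L\ge2$ independent random pulses, and sample each output at $m/L$ independent uniform times. Let $\Psi$ be any fixed basis, let $1\le S\le n$, and suppose that*
$$m\ge C\left(\kappa\log(2\kappa)\,S\log(en/S)+\log^2n\right).$$
*Then with probability $1-O(n^{-1})$, the decoder (1.2) satisfies (1.1) for all $\alpha$ and $e$. Here $B$ and $C$ are absolute constants. If $L\ge\log n$, the term $\log^2n$ may be omitted.*

Thus $\lceil\log n\rceil$ convolutions achieve the Gaussian rate, while by Theorem 1.1 no bank of $o(\log n)$ convolutions can.

Two gaps remain below this threshold. One is the factor $\log(2\kappa)$. The other is the exponent of $\kappa$ for the best designed bank, which we only place between $0.44$ and $1$.

The obstruction is easy to describe. A small bank must have many structured sets of frequencies on which all its responses are nearly constant. A wave packet on such a set passes through every filter without being spread in time. A basis chosen without knowledge of the bank can contain polynomially many of these packets, all concentrated on the same small set of times. Only the samples in that set help to tell them apart.

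### 1.4. Restricted isometries

Stability is usually proved by bounding
$$\rho_{2S}(A)=\max_{|\Gamma|\le2S}\|m^{-1}A_\Gamma^*A_\Gamma-I\|.$$
For example, $\rho_{2S}\le1/3$ implies (1.1) with an absolute $B$ [10]. Theorem 1.3 cannot be proved this way.

**THEOREM 1.4.** *Let $\Phi$ be any random point-sampled bank with $L$ filters and $m$ rows. Suppose that for every basis $\Psi$ we have $\rho_{2S}(\Phi\Psi)\le1/2$ with probability at least $3/4$. Then*
$$L+\frac{m\log\log n}{\log n}\ge cS\log n\qquad\text{and}\qquad L+\frac m{\log^2n}\ge cS.$$

So $m=O(S\log n)$ forces $L$ to be of order $m$. That many filters also suffice: one sample from each of $m$ independent pulses gives independent isotropic subgaussian rows, to which [19] applies. The second inequality shows that any bank with $L=o(S)$ needs at least on the order of $S\log^2n$ samples for a universal restricted isometry.

Theorem 1.2 also corrects a statement in [22]. For one pulse followed by random demodulation, [22, Thm. 1.4] asserts that $m\ge C\rho^{-2}S^2\log n$ gives $\rho_{2S}\le\rho$ with high probability in every basis. Take $\rho=1/3$ and $S=o(\log n)$, and let $m$ and $n$ be powers of two with $m$ of order $S^2\log n$. Then $m=o(S\log^2n)$, so Theorem 1.2 shows that the assertion is false. The proof of [22, Lem. 3.3] treats $H\Psi$ as circulant, which it is not for general $\Psi$. Our example does not contradict the $S\log^6n$ bound of the same theorem, or the fixed-signal recovery theorems of [22].

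### 1.5. Relationship to previous research

For one pulse and random point samples, the coherence bound of [22] and the estimates in [13, 6] give universal stability with $O(S\log^2n\,\log^2(S\log n))$ samples. For flat unitary matrices, one logarithm was recently removed from those estimates [8]. Li, Gan and Ling [17] asked whether convolution systems could avoid the logarithm caused by coherence. For signals sparse in time, one subgaussian pulse achieves the optimal rate when $S$ is somewhat smaller than $\sqrt n$ [20]. The loss found here is therefore a cost of universality.

The lower bounds in [4, 5] concern random rows of a fixed Fourier or Walsh matrix. Signs that align on a short structured set are used in [3] to limit fast Johnson–Lindenstrauss maps. We know of no earlier bound beyond $S\log(en/S)$ that covers all filter banks. Gaps between recovery and restricted isometry are known for matrices with heavy-tailed entries [1, 15].

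Several ideas in the proofs are borrowed. Theorem 1.1 uses Szemerédi's cube argument [23]. Bourgain used this argument to find concentrated polynomials in dense sets of characters; see the appendix of [12] for the Walsh case. Corollary 3.5 is a multichannel relative of the selection theorems in [24, 12, 9]. Lemma 3.3 is a version of the multiscale greedy descent of Burstein, Iosevich and Krause [7], which we combine with a sequential coupling in the manner of Marton [18]. The final passage to $\ell_1$ recovery follows Lecué and Mendelson [15].

## 2. Applications

We return to the two settings discussed in [22], within the one-dimensional circular model. Our lower bounds concern the worst basis, and make no claim about a particular one such as wavelets.

### 2.1. Active imaging

A radar that probes a static scene with $L$ waveforms is a sampled bank. By Theorem 1.3, dividing a fixed sample budget among $\lceil\log n\rceil$ independent waveforms attains the optimal rate. The matrix $\Phi$ can still be applied in $O(n\log^2n)$ operations. By Theorem 1.1, no waveform design achieves this rate universally with a bounded number of pulses.

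### 2.2. Super-resolved imaging

In the optical architecture of [22], $L$ counts the exposures with different Fourier-plane masks, and the detector pixels are the windows. With independent random phase masks, Theorem 1.2 shows that universal stability needs at least $c\kappa S\log n$ readings, whatever fixed image-plane sign patterns are used. Our upper bound is for point sampling, so we do not claim a matching result for large pixels.

## 3. Theory

### 3.1. Wave packets

We start with a packing estimate.

**LEMMA 3.1.** *Let $A$ be $(S,B)$-stable and let $I$ be a set of rows. Suppose $N>4S$ columns of $m^{-1/2}A$ have norm at most $C_0$, and have norm at most $1/(8B)$ outside $I$. Then*
$$|I|\log(1+8BC_0)\ge\tfrac S2\log\tfrac N{4S}.$$

*Proof.* Let $\alpha,\alpha'$ be $S$-sparse. Applying the decoder to the midpoint of $A\alpha$ and $A\alpha'$ gives $\|\alpha-\alpha'\|_2\le Bm^{-1/2}\|A(\alpha-\alpha')\|_2$.

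By [11, Lem. 10.12], the $N$ columns have at least $(N/4S)^{S/2}$ subsets of size $S$ whose pairwise intersections are smaller than $S/2$. On each subset choose a vector $\alpha$ with entries $\pm S^{-1/2}$ such that $m^{-1/2}A\alpha$ has norm at most $2C_0$, and norm at most $1/(4B)$ outside $I$. Random signs achieve this with probability at least $1/2$, by Markov's inequality.

These vectors are $1$-separated. Their images restricted to $I$ are therefore $1/(2B)$-separated and lie in a ball of radius $2C_0$. Now apply (A.1). □

If $\Phi$ is normalized, half the columns of $m^{-1/2}\Phi\Psi$ have norm at most $\sqrt2$. Taking $I$ to be all rows shows that stability in any one basis requires
$$m\ge c_0S\log n.\tag{3.1}$$

Now fix a sampled bank and put $\varepsilon=1/(800B)$. Define
$$W_i(\omega)=m^{-1/2}\sum_{s=0}^Dw_i(t_i+s)\,\mathrm e(\omega s/n),\qquad v_i(\omega)=\sigma_{l(i)}(\omega)W_i(\omega),$$
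and regard $W(\omega)$ and $v(\omega)$ as vectors in $\mathbb C^m$. Then
$$m^{-1/2}(\Phi x)_i=\sum_\omega v_i(\omega)\hat x(\omega)\,\mathrm e(\omega t_i/n),\tag{3.2}$$
and normalization means that $\sum_\omega\|v(\omega)\|_2^2\le n$.

Let $Q$ be a set of $k$ nonnegative integers with $0\in Q$ and $b+Q\subset(0,n/2)$. The associated *packet* and *envelope* are
$$\psi_{b,Q}(t)=\sqrt{\frac2{nk}}\sum_{q\in Q}\cos\frac{2\pi(b+q)t}n,\qquad P_Q(t)=\frac1{\sqrt k}\sum_{q\in Q}\mathrm e(qt/n).$$
Packets on disjoint sets of frequencies are orthonormal.

- The packet is *flat* if $\|v(b)\|_2\le5$ and $k^{-1}\sum_{q\in Q}\|v(b+q)-v(b)\|_2^2\le\varepsilon^2$.
- The set $Q$ is *$K$-concentrated* if some $F\subset\mathbb Z_n$ with $|F|\le n/K$ satisfies $n^{-1}\sum_{t\notin F}|P_Q(t)|^2\le\varepsilon^2$.

Write $T_\tau$ for the circular shift by $\tau$.

**PROPOSITION 3.2.** *Suppose $\Psi$ contains at least $n^{1-\eta/2}$ flat packets with a common $K$-concentrated set $Q$. If $m<c_1KS\log n$, where $c_1=c_1(\eta,B)>0$, then $\Phi T_\tau\Psi$ is $(S,B)$-stable for at most a tenth of the shifts $\tau$.*

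*Proof.* Let $\tau$ be uniform and put $I=\{i:t_i-\tau\in F\}$, so that $\mathrm E|I|\le m/K$. For a flat packet, let $a=m^{-1/2}\Phi T_\tau\psi_{b,Q}$. By (3.2),
$$|a_i|\le\sqrt2\,|v_i(b)P_Q(t_i-\tau)|+\sqrt{\frac2k}\,\Big|\sum_{q\in Q}\big(v_i(b+q)-v_i(b)\big)\mathrm e\big(q(t_i-\tau)/n\big)\Big|.$$
Parseval's identity in $\tau$ gives $\mathrm E\|a\|_2^2\le8^2$ and $\mathrm E\|a_{I^c}\|_2^2\le(9\varepsilon)^2$.

Consider $|I|$ and the averages of these two squared norms over the packets. With probability at least $9/10$, all three are at most $30$ times their bounds. In that case half the packets have $\|a\|_2\le88$ and $\|a_{I^c}\|_2\le99\varepsilon\le1/(8B)$. By Lemma 3.1, stability then requires
$$\frac{30m}K\log(1+704B)\ge\frac S2\log\frac{n^{\eta/2}}8,$$
which fails if $c_1$ is small. □

### 3.2. Spreading bounds

In this subsection, inner products and $L_p$ norms use the uniform probability measure on $\mathbb Z_n$. For a tuple $f=(f_1,\dots,f_L)$ we also average over $l$. Let $U_l=n^{-1/2}H_l$, where the $H_l$ are independent random pulses. We will show that these filters spread every concentrated signal, including signals chosen after the pulses are known.

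Let $\mathcal A$ consist of the $n$ real Fourier basis functions, normalized in $L_2$, and their negatives. They are bounded by $\sqrt2$. Let $1<p\le2$ and $1/p+1/p'=1$.

**LEMMA 3.3.** *Let $\|u\|_{L_p}\le\gamma$, and put $\delta_i=2^{-i}\sqrt2\gamma$. There are words $\mathsf w_1,\mathsf w_2,\dots$ over $\mathcal A$, of lengths $N_1,N_2,\dots$, and functions $u_0=0,u_1,u_2,\dots$ such that*
$$\max_{\varphi\in\mathcal A}\langle u-u_i,\varphi\rangle\le\delta_i,\qquad\sum_{i\ge1}N_i\delta_i^2\le2p'\gamma^2.$$
*The function $u_i$ is determined by $\mathsf w_1,\dots,\mathsf w_i$ through a rule that does not depend on $u$.*

*Proof.* The bound for $i=0$ is Hölder's inequality. Let $G(z)=\frac12\|z\|_{L_{p'}}^2$ and start from $z=0$.

At stage $i$, as long as some $\varphi\in\mathcal A$ has $\langle u-\nabla G(z),\varphi\rangle>\delta_i$, append $\varphi$ to $\mathsf w_i$ and add $\delta_i\varphi/(2p')$ to $z$. When the stage ends, set $u_i=\nabla G(z)$.

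By (A.2), each update increases $\langle u,z\rangle-G(z)$ by at least $\delta_i^2/(2p')-\delta_i^2/(4p')=\delta_i^2/(4p')$. This quantity starts at $0$ and never exceeds $\gamma^2/2$. □

We measure the peaks of a tuple by $X(f)=\|(|f|-7)_+\|_{L_2}$, which is $1$-Lipschitz in $L_2$.

**PROPOSITION 3.4.** *There is an absolute $c_2>0$ such that the following holds whenever $p'\gamma^2\log n\le c_2L$. With probability at least $1-e^{-c_2L/\gamma^2}$, every $u$ with $\|u\|_{L_2}\le1$ and $\|u\|_{L_p}\le\gamma$ satisfies*
$$X(U_1u,\dots,U_Lu)\le1/4.$$

*Proof.* For $0\le\omega\le n/2$, let $\Pi_\omega$ project onto the frequencies $\pm\omega$. By symmetry we may write $U_l=\sum_\omega\xi_{l,\omega}U_l^0\Pi_\omega$, where the $U_l^0$ are all-pass and the $\xi_{l,\omega}$ are independent signs. Fix the $U_l^0$.

Suppose the conclusion fails with probability $e^{-\beta}$, where $\beta\le c_2L/\gamma^2$. For each bad sign pattern, choose a violating $u$ and its words from Lemma 3.3. Unless stated otherwise, expectations below are conditional on the pattern being bad. We will show that the words carry too little information to bias the relevant signs.

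*Step 1: approximation.* Fix $i_*\ge1$ with $52\delta_{i_*}\sqrt n\le1/24$. Select the frequency $\omega$ at the first stage $i\le i_*$ for which $\|\Pi_\omega u_i\|_{L_2}\ge50\delta_i$, and set $\Pi_\omega\tilde u=\Pi_\omega u_i$. If $\omega$ is never selected, set $\Pi_\omega\tilde u=0$.

We always have $\|\Pi_\omega(u-u_i)\|_{L_2}\le2\delta_i$. A frequency selected at stage $i$ was below the threshold at stage $i-1$, and so it satisfies
$$\|\Pi_\omega\tilde u\|_{L_2}\le106\delta_i,\qquad\|\Pi_\omega(u-\tilde u)\|_{L_2}\le\tfrac1{24}\|\Pi_\omega u\|_{L_2}.$$
An unselected frequency has $\|\Pi_\omega u\|_{L_2}\le52\delta_{i_*}$. Hence $\|u-\tilde u\|_{L_2}\le1/12$.

*Step 2: bias.* Reveal $\mathsf w_1$. Then reveal, one at a time in a fixed order, the signs $\xi_{l,\omega}$ for all $l$ and all $\omega$ selected at stage $1$. Continue with $\mathsf w_2$, and so on. Let $\xi_j=\xi_{l_j,\omega_j}$ be the $j$th revealed sign and $\mu_j$ its conditional mean given everything revealed earlier. Put $a_j=\|\Pi_{\omega_j}\tilde u\|_{L_2}$. Note that $l_j$, $\omega_j$ and $\Pi_{\omega_j}\tilde u$ are known before $\xi_j$ is revealed.

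Fix $i$ and a possible value $w$ of $\mathsf w=(\mathsf w_1,\dots,\mathsf w_i)$. This value determines which signs are revealed through stage $i$. Each corresponding $\mu_j$ is then a function of the earlier signs, which we extend by zero to impossible histories. Consequently the product $Z_w=\prod_j(1+\mu_j\xi_j)$ over these signs is nonnegative and has mean $1$ under the *unconditioned* law.

The weights $\pi(w)=\prod_{h\le i}\frac12(4n)^{-N_h}$ sum to at most $1$, since $|\mathcal A|=2n$. Therefore $\mathrm E[\pi(\mathsf w)Z_{\mathsf w}]\le e^\beta$. A sign $\xi$ of mean $\mu$ satisfies $\mathrm E\log(1+\mu\xi)\ge\mu^2/2$, so Jensen's inequality gives
$$\frac12\,\mathrm E\sum_{j\text{ in stages}\le i}\mu_j^2\le\beta+i\log2+\log(4n)\,\mathrm E\sum_{h\le i}N_h.$$
Multiply by $\delta_i^2$ and sum over $i$. Step 1 and Lemma 3.3 yield
$$\mathrm E\sum_ja_j^2\mu_j^2\le C\gamma^2(\beta+p'\log n)\le2Cc_2L.\tag{3.3}$$

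*Step 3: coupling.* Using fresh randomness, flip $\xi_j$ with probability $|\mu_j|/(1+|\mu_j|)$ if it equals the sign of $\mu_j$, and leave it alone otherwise. Given the past, the resulting sign $\xi_j'$ is unbiased, and it differs from $\xi_j$ with probability $|\mu_j|/2$. Put
$$g_l=\sum_{j:\,l_j=l}\xi_j'\,U_l^0\Pi_{\omega_j}\tilde u.$$
We have $\sum_ja_j^2=L\|\tilde u\|_{L_2}^2$. Orthogonality, Cauchy–Schwarz and (3.3) therefore give, for small $c_2$,
$$\mathrm E\|g-(U_l\tilde u)_l\|_{L_2}^2=\frac2L\,\mathrm E\sum_ja_j^2|\mu_j|\le3\sqrt{2Cc_2}\le\frac1{144}.$$

For fixed $l$ and $t$, the value $g_l(t)$ is a sum of conditionally unbiased signs with predictable coefficients. The squares of these coefficients add up to at most $2\|\tilde u\|_{L_2}^2\le3$. By (A.3), $\mathrm P(|g_l(t)|>s)\le2e^{-s^2/6}$. Integrating gives $\mathrm EX(g)^2\le12e^{-49/6}<1/144$.

Combining the three errors gives $\mathrm EX(U_1u,\dots,U_Lu)\le3/12$. This contradicts the choice of $u$. □

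**COROLLARY 3.5.** *Let $L\ge2$ and $\lambda=C_1\kappa\log(2\kappa)$, with $C_1$ a large absolute constant. With probability at least $1-n^{-1}$, every $x$ with $\|x\|_2=1$ satisfies*
$$\frac1{Ln}\sum_{l,t}\min\big(|H_lx(t)|^2,\lambda\big)\ge\frac1{64}.\tag{3.4}$$

*Proof.* Take $p'=\log\lambda$ and $\gamma=e/\sqrt\lambda$. For each $l_0$, the $L-1$ filters $U_lU_{l_0}^{-1}$, $l\ne l_0$, are independent normalized random pulses. If $C_1$ is large, then $\lambda\ge49$ and $p'\gamma^2\log n\le c_2(L-1)$. So Proposition 3.4 holds for all $L$ of these families, except with probability at most $Le^{-2(L+\log n)}\le n^{-1}$.

Each $f_l=H_lx$ has $L_2$ norm $1$. If every channel has average truncated energy at least $1/64$, we are done. Otherwise let $l_0$ be a channel that does not, and put $u=f_{l_0}\mathbf 1_{\{f_{l_0}^2>\lambda\}}$. Then $\|f_{l_0}-u\|_{L_2}<1/8$. The support of $u$ has measure at most $1/\lambda$, so Hölder's inequality gives $\|u\|_{L_p}\le\gamma$.

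It follows that $X((f_l)_{l\ne l_0})\le3/8$. Hence $(\min(|f_l|,7))_{l\ne l_0}$ has $L_2$ norm at least $5/8$, and the left side of (3.4) is at least $\frac12(5/8)^2$. □

### 3.3. Proof of Theorem 1.1

We need a small family of concentrated sets that no bank can avoid. We use the cubes
$$Q=\{0,q_1\}+\dots+\{0,q_d\}.$$

**LEMMA 3.6.** *There are an integer $\Lambda=\Lambda(\theta)\ge3$ and $d_0=d_0(\theta,B)\ge1$ with the following property. If $d\ge d_0$, $q_1\ge1$, $q_{j+1}>\Lambda q_j$ and $\Lambda\sum_jq_j<n$, then $Q$ is $2^{\theta d}$-concentrated.*

*Proof.* The subset sums of the $q_j$ are distinct, so $|P_Q(t)|^2=\prod_j(1+\cos(2\pi q_jt/n))$. The Fourier series of $\log(1+\cos2\pi z)$ begins $-\log2+2\cos2\pi z$, which gives
$$\int_0^1(1+\cos2\pi z)\log(1+\cos2\pi z)\,dz=1-\log2>\theta\log2.$$
Differentiating at $s=0$ shows that $\int_0^1(1+\cos2\pi z)^{1-s}dz<2^{-\theta s}$ for some $s\in(0,1)$.

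Choose a trigonometric polynomial $V(z)\ge(1+\cos2\pi z)^{1-s}$ with mean $\mu<2^{-\theta s}$, and let $\Lambda=\deg V+3$. No nontrivial combination $\sum a_jq_j$ with $|a_j|\le\deg V$ vanishes modulo $n$. Hence $\prod_jV(q_jt/n)$ has mean $\mu^d$.

Put $K=2^{\theta d}$ and $F=\{t:|P_Q(t)|^2>K\}$. Then $|F|\le n/K$, and for large $d$,
$$\frac1n\sum_{t\notin F}|P_Q(t)|^2\le\frac{K^s}n\sum_t|P_Q(t)|^{2(1-s)}\le(2^{\theta s}\mu)^d\le\varepsilon^2.\qquad\square$$

Given an integer $r\ge\Lambda$, define $r_j=r^{2^{j-1}}$, $h_1=1$ and $h_{j+1}=\Lambda r_jh_j$. Let $\mathcal Q$ be the family of cubes with $q_j\in\{h_j,2h_j,\dots,(r_j-1)h_j\}$. These all satisfy $q_{j+1}>\Lambda q_j$.

**LEMMA 3.7.** *If $r^{2^{d+1}}\le R$, then $|\mathcal Q|\le R$, and every set $\Gamma\subset\{1,\dots,R\}$ of size at least $4R/r$ contains a translate of a cube in $\mathcal Q$.*

*Proof.* We have $|\mathcal Q|\le\prod_jr_j\le h_{d+1}\le R$. Put $\Gamma_0=\Gamma$, and suppose $a=|\Gamma_{j-1}|\ge4R/r_j$. The $r_j$ sets $\Gamma_{j-1}+sh_j$, $0\le s<r_j$, lie in $\{1,\dots,2R\}$. By Cauchy–Schwarz, their intersections over ordered pairs of distinct indices have total size at least
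$$\frac{(r_ja)^2}{2R}-r_ja\ge\frac{(r_ja)^2}{4R}.$$
So for some admissible $q_j$, the set $\Gamma_j=\Gamma_{j-1}\cap(\Gamma_{j-1}-q_j)$ has size at least $a^2/(4R)\ge4R/r_{j+1}$. Any $b\in\Gamma_d$ satisfies $b+Q\subset\Gamma$. □

To prove the theorem, take
$$R=\lfloor n^{\eta/10}\rfloor,\qquad r=\max\big(\Lambda,\lceil8(1+40/\varepsilon)^{2L}\rceil\big),$$
and let $d$ be the largest integer with $r^{2^{d+1}}\le R$. Then $2^d\ge c\log n/L$. If $d<d_0$, then $\kappa$ is bounded and (3.1) suffices. Assume $d\ge d_0$. Every cube in $\mathcal Q$ has $\sum_jq_j<h_{d+1}\le R$, so Lemma 3.6 applies to it, with $2^{\theta d}\ge c\kappa^\theta$.

Cut the frequencies in $(0,n/2)$ into intervals of length $R$, discarding the remainder. In each interval choose a pair $(b,Q)$ uniformly and independently, subject to $Q\in\mathcal Q$ and $b+Q$ lying in the interval. There are at most $R^2$ choices. Complete the resulting packets to an orthonormal basis $\Psi$, drawn independently of $\Phi$.

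Now fix a realization of $\Phi$. For the interval starting at $a$, consider the subspace
$$V_a=\{(z_{l(i)}W_i(a))_{i\le m}:z\in\mathbb C^L\},$$
which has real dimension at most $2L$. We have
$$\operatorname{dist}(v(a+q),V_a)\le\max|\sigma_l|\cdot\|W(a+q)-W(a)\|_2.$$
For $0\le q<R$, Parseval's identity gives $\sum_{a\in\mathbb Z_n}\|W(a+q)-W(a)\|_2^2\le n(2\pi RD/n)^2$. By (1.3), the squared distances, summed over all frequencies in all intervals, total at most $40R^3n^{1-2\eta}=o(n)$.

Call a frequency *regular* if $\|v(\omega)\|_2\le5$ and $v(\omega)$ is within $\varepsilon/4$ of its $V_a$. At most $n/25+o(n)\le n/20$ frequencies are irregular, and the intervals cover at least $0.4n$ frequencies. Thus at least $n/(4R)$ intervals are at least half regular.

In such an interval, project the regular vectors $v(\omega)$ onto $V_a$. By (A.1), the projections are covered by $(1+40/\varepsilon)^{2L}$ balls of radius $\varepsilon/4$. One ball accounts for at least $4R/r$ frequencies, and their vectors $v(\omega)$ are within $\varepsilon$ of each other. By Lemma 3.7, the interval supports a flat packet.

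At least $n/(4R^2)$ intervals support flat packets with the same $Q$. Each of these packets is put into $\Psi$ independently with probability at least $R^{-2}$. So with probability $1-o(1)$, the basis contains at least $n/(8R^4)\ge n^{1-\eta/2}$ of them.

If $m<c_12^{\theta d}S\log n$, Proposition 3.2 shows that $\Phi T_\tau\Psi$ is stable with probability at most $1/10+o(1)$ over $\tau$ and $\Psi$. This bound is uniform in $\Phi$. Averaging over $\Phi$ contradicts universality, because the basis $T_\tau\Psi$ is independent of $\Phi$. □

### 3.4. Proof of Theorem 1.2

Let $k=\lfloor c_3\log n/L\rfloor$, with $c_3=c_3(\eta,B)$ small. By (3.1), we may assume that $k\ge2$ and $m\ge c_0\log n$. Then $kD\le c_3n/c_0\le\varepsilon n/100$.

Take $Q=\{0,\dots,k-1\}$. Let $\Psi$ be any orthonormal completion of the packets $\psi_{b,Q}$ with $b=1,k+1,2k+1,\dots$ and $b+k-1<n/2$. There are at least $n/(3k)$ of them.

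For $0<|t|\le n/2$ we have $|P_Q(t)|^2\le n^2/(4kt^2)$. The set $F=\{|t|\le\lceil n/(2k\varepsilon^2)\rceil\}$ therefore shows that $Q$ is $K$-concentrated with $K=k\varepsilon^2/2\ge c\kappa$.

Condition on the sampler. By the large sieve (A.5), the average of $\|W(b)\|_2^2$ over our values of $b$ is at most $6$. Likewise, for $q\in Q$, the average of $\|W(b+q)-W(b)\|_2^2$ is at most $6(2\pi kD/n)^2\le6(\varepsilon/10)^2$. So at least half the values of $b$ satisfy
$$\|W(b)\|_2\le5,\qquad k^{-1}\sum_{q\in Q}\|W(b+q)-W(b)\|_2^2\le(\varepsilon/2)^2.$$

For such a $b$, the packet is flat whenever $|\sigma_l(b+q)-\sigma_l(b)|\le\varepsilon/10$ for all $l$ and $q$. These events are independent for different $b$, and each has probability at least $(\varepsilon/10\pi)^{Lk}\ge n^{-\eta/4}$. Hence $\Psi$ contains at least $n^{1-\eta/2}$ flat packets with probability $1-o(1)$.

By Proposition 3.2, for uniform $\tau$ the matrix $\Phi T_\tau\Psi$ is stable with probability at most $1/10+o(1)$. For each $\tau$, the filters $H_lT_\tau$ are again independent random pulses. Thus $\Phi T_\tau\Psi$ has the same law as $\Phi\Psi$. □

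### 3.5. Proof of Theorem 1.3

Put $A=\Phi\Psi$ and $s=\min(n,224^2S)$. The proof has three steps.

*Step 1: sparse vectors.* Condition on pulses satisfying (3.4). For a unit vector $\alpha$, the sum $Y(\alpha)=\sum_i\min((A\alpha)_i^2,\lambda)$ has independent terms in $[0,\lambda]$. Its mean is at least $m/64$ and its variance is at most $\lambda m$.

Fix a support $\Gamma$ of size $s$, and let $Z$ be the supremum of $\mathrm EY(\alpha)-Y(\alpha)$ over unit vectors on $\Gamma$. The map $y\mapsto\min(y^2,\lambda)$ is $2\sqrt\lambda$-Lipschitz, and $\mathrm E\|A_\Gamma\|_F^2=ms$. Symmetrization and contraction [16] give $\mathrm EZ\le C\sqrt{\lambda ms}$.

Apply (A.4) with $\zeta=s\log(en/s)+\log n$, and take a union bound over $\Gamma$. Our hypothesis makes $m/(\lambda\zeta)$ large. So with probability at least $1-n^{-1}$,
$$\|A\alpha\|_2^2\ge\frac m{128}\|\alpha\|_2^2\quad\text{for all }s\text{-sparse }\alpha.\tag{3.5}$$

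*Step 2: columns.* We claim that with probability $1-O(n^{-1})$, every column of $A$ has squared norm at most $24m$. For a fixed unit vector $\psi$, (A.3) applies to $y=H_l\psi(t)$ with $V=2$. Thus $\mathrm P(|y|>a)\le2e^{-a^2/4}$ and $\mathrm Ee^{y^2/8}\le\sqrt2$.

Suppose $L\ge\log n$. Let $Y_l$ be the mean square of the samples of $H_l\psi$. These variables are independent, and $\mathrm Ee^{Y_l/8}\le\sqrt2$ by convexity. Hence $\mathrm P(\sum_lY_l>24L)\le e^{-2L}\le n^{-2}$.

Suppose instead that $L<\log n$. Except with probability $2/n$, all entries of all the matrices $H_l\Psi$ have square at most $16\log n$. Given such pulses, a squared column norm is a sum of independent terms in $[0,16\log n]$ with total mean $m$. By Chernoff's bound, it exceeds $2m$ with probability at most $e^{-m/(48\log n)}\le n^{-2}$. This is the only use of the term $\log^2n$.

In both cases, a union bound over the columns proves the claim.

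*Step 3: recovery.* If $s=n$, then (3.5) gives the result directly. Otherwise we argue as in [15, Lem. 2.7]. Given $z\ne0$, let $z'$ be the average of $s$ independent vectors, each equal to $\|z\|_1\operatorname{sign}(z_j)e_j$ with probability $|z_j|/\|z\|_1$. Then $z'$ is $s$-sparse and has mean $z$, so
$$\frac{\|z\|_2^2}{128}\le\frac{\mathrm E\|Az'\|_2^2}m\le\frac{\|Az\|_2^2}m+\frac{24\|z\|_1^2}s.$$
Hence $\|z\|_2\le12m^{-1/2}\|Az\|_2+\|z\|_1/(4\sqrt S)$.

For $z=\alpha^\star-\alpha$, feasibility and minimality in (1.2) give $\|Az\|_2\le2E$ and $\|z\|_1\le2\sqrt S\|z\|_2+2\|\alpha-\alpha_S\|_1$. Substituting proves (1.1) with $B=48$. □

### 3.6. Proof of Theorem 1.4

The upper isometry bound can be violated within a single channel, so we no longer need all filters to behave alike. We may assume $m\le S\log^2n$, since otherwise both conclusions hold.

Put $R=\lfloor n^{\eta/10}\rfloor$ and $k=\lfloor\eta\log n/20\rfloor$, and use the intervals of Section 3.3. In each interval, independently choose a uniform $k$-term progression $\{b+qd:0\le q<k\}$ and a uniform unit vector $z\in\mathbb C^k$. Define a real unit vector $\psi$ by $\hat\psi(b+qd)=z_q/\sqrt2$, with conjugate values at the negative frequencies and zeros elsewhere. Complete these vectors to a random basis $\Psi$, independent of $\Phi$.

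Fix a realization of $\Phi$ with $\rho_{2S}\le1/2$ in the real Fourier basis, and ignore unused filters. Let channel $l$ have $M_l$ samples and mean gain $g_l=n^{-1}\sum_\omega|\sigma_l(\omega)|^2$. The lower isometry bound gives $m\ge S$ and $\sum_lM_lg_l\ge m/2$. The upper bound, applied to one row and $S$ frequencies at a time, gives
$$\sum_{\omega\in\Gamma}|\sigma_l(\omega)|^2\le\frac{3m}2\Big\lceil\frac{|\Gamma|}S\Big\rceil\le2(S+|\Gamma|)\log^2n\quad\text{for all }\Gamma\subset\mathbb Z_n.\tag{3.6}$$

Call samples at times $t_1,\dots,t_J$ *aligned* if, for some integer $1\le d\le R/k$, every $d(t_j-t_1)/n$ is within $1/(6k)$ of an integer. Let $J_l$ be the largest $J\le k$ for which channel $l$ has $J$ aligned samples. Dirichlet's approximation theorem aligns any $J$ samples once $(6k)^J\le R/k$. Cutting the circle into $6k$ arcs aligns at least $M_l/(6k)$ samples with $d=1$. Thus
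$$\frac{M_l}{J_l}\le1+CM_l\frac{\log\log n}{\log n},\qquad\frac{M_l}{J_l}\le6k+\frac{M_l}k.\tag{3.7}$$

We claim that with probability $1-o(1)$ over $\Psi$, the bound $\rho_{2S}(\Phi\Psi)\le1/2$ implies
$$\max_lg_lJ_l\le\frac{Cm}{S\log n}.\tag{3.8}$$
Take the maximizing channel, drop its index, and fix its aligned samples and step $d$. If $g<\log^{-2}n$, then (3.8) follows from $m\ge S$. So assume $g\ge\log^{-2}n$.

By (3.6) and conjugate symmetry, the intervals carry at least $0.4ng$ of the energy $\sum|\sigma|^2$. Those on which $|\sigma|^2$ has mean at least $g/2$ therefore carry at least $0.15ng$. By (3.6) again, there are at least $n/(20R\log^4n)$ such intervals. Each is covered by at most $2R/k$ of its $k$-term progressions of step $d$. One of these has
$$\nu^2:=\sum_q|\sigma(b+qd)|^2\ge kg/4.$$

For this progression, the $J$ aligned samples of $H\psi$ form the vector $\sqrt2\operatorname{Re}Y(z)$, where
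$$Y_j(z)=\sum_q\sigma(b+qd)\,z_q\,\mathrm e\big((b+qd)t_j/n\big).$$
Let $z_q^*=\nu^{-1}\overline{\sigma(b+qd)}\,\mathrm e(-(b+qd)t_1/n)$. By alignment, the terms of $Y_j(z^*)$ have phases within $\pi/3$ of a common value, so $|Y_j(z^*)|\ge\nu/2$. After multiplying $z^*$ by $\sqrt{-1}$ if necessary, we have $\|\operatorname{Re}Y(z^*)\|_2\ge\nu\sqrt J/3$.

The map $Y$ has norm at most $\nu\sqrt J$. So whenever $\|z-z^*\|_2\le1/6$, the aligned samples have squared norm at least $\nu^2J/18\ge kgJ/72$.

Each of these intervals receives the right progression and such a $z$ with probability at least $R^{-2}13^{-2k}$, by (A.1). We have $13^{2k}5^k\le n^{0.34\eta}$ and $R^3\le n^{0.3\eta}$. Hence, with probability $1-o(1)$, there are at least $5^JS$ successes.

By (A.1), $S$ of the resulting vectors in $\mathbb R^J$ have directions within $1/2$ of a common unit vector. Let $\alpha$ equal $S^{-1/2}$ on the corresponding columns and $0$ elsewhere. Then
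$$\|\Phi\Psi\alpha\|_2^2\ge SkgJ/288.$$
Comparing with the upper isometry bound $3m/2$ proves the claim.

Each of the two isometry events has probability at least $3/4$, so some realization satisfies both of them and (3.8). For that realization,
$$\frac m2\le\sum_lM_lg_l\le\frac{Cm}{S\log n}\sum_l\frac{M_l}{J_l}.$$
The two bounds in (3.7) give the two conclusions. □

## Appendix A. Standard inequalities

Besides Chernoff's bounds, the proofs use the following facts.

*Volume.* A $\delta$-separated subset $\mathcal N$ of a ball of radius $a$ in $\mathbb R^d$ satisfies
$$|\mathcal N|\le(1+2a/\delta)^d.\tag{A.1}$$
Any subset of that ball can therefore be covered by this many balls of radius $\delta$ centered in the subset [11, App. C].

*Smoothness* [2]. For $p'\ge2$ and $G(z)=\frac12\|z\|_{L_{p'}}^2$,
$$G(z+h)\le G(z)+\langle\nabla G(z),h\rangle+\tfrac{p'-1}2\|h\|_{L_{p'}}^2.\tag{A.2}$$

*Azuma–Hoeffding.* Let $y=\sum_jc_j\xi_j$, where each sign $\xi_j$ is unbiased given the past and each $c_j$ is determined by the past. If $\sum_jc_j^2\le V$ almost surely, then $\mathrm Ee^{ay}\le e^{a^2V/2}$ for all real $a$. Consequently
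$$\mathrm P(|y|>a)\le2e^{-a^2/(2V)},\qquad\mathrm Ee^{y^2/(4V)}\le\sqrt2.\tag{A.3}$$

*Talagrand's inequality*, in the form of [14]. Let $Z=\sup_f\sum_if_i(X_i)$ over a countable family, with the $X_i$ independent. Suppose each $f_i(X_i)$ is centered and bounded by $\lambda$ in absolute value, and each sum has variance at most $V$. Then for $\zeta>0$,
$$\mathrm P\left(Z>2\,\mathrm EZ+C\sqrt{V\zeta}+C\lambda\zeta\right)\le e^{-\zeta}.\tag{A.4}$$

*The large sieve* [21]. If the points $x_b$ are $\delta$-separated modulo $1$, then
$$\sum_b\Big|\sum_{s=0}^Dz_s\mathrm e(sx_b)\Big|^2\le(D+1+\delta^{-1})\sum_s|z_s|^2.\tag{A.5}$$
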